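\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\real}[1]{\mathrm{R}(#1)}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{The Limits of Exponential Expressivity of ReLU$^k$ Neural Networks\\ for Elliptic Dirichlet Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a function exponentially expressible if networks of size $M$ with ReLU and ReLU$^2$ activations, and with weights and neuron values bounded by $2^M$, approximate it with error $C\exp(-bM^\gamma)$. We ask whether this property passes from the data of a linear elliptic Dirichlet problem to its solution, in a fixed dimension $d\ge2$.

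For measurable, uniformly elliptic coefficients and domains with a Hardy inequality, we prove that it always does if and only if $\#\mathrm P\subset\mathrm{FP/poly}$, that is, if and only if the permanent has Boolean circuits of polynomial size. The general statement is equivalent to each of three single instances, in which the source, the coefficient or one face of a cube is perturbed by a $C^\infty$ function. Under an exponential hardness hypothesis for counting, it fails for the Poisson equation as soon as derivatives of the source may grow faster than at every Gevrey rate. On the cube, size bounds that are independent of the coefficient contrast hold if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$. Without the Hardy inequality, the statement fails unconditionally in the plane.
\end{abstract}

\section{Introduction}

Deep neural networks (NNs) approximate the solutions of many elliptic boundary value problems at exponential rates. The usual proof has two parts. A regularity theorem places the solution in a weighted analytic or Gevrey class, and a NN then emulates an $hp$-finite element (FE) approximation of it.

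The functions which NNs approximate at exponential rates form a much larger class, which contains for instance nowhere differentiable functions \cite{EPGB}. NNs are also used to describe sources, materials and geometries. This suggests a shift theorem in which the detour through regularity is removed:
\begin{quote}
\emph{If NNs express the domain, the coefficient and the source at exponential rates, do they express the solution at an exponential rate?}
\end{quote}
The present paper shows that this question is equivalent to a central problem of complexity theory, for which the expected answer is negative.

\subsection{Previous Work}

\subsubsection{Expression Rates from Regularity}
Opschoor and Schwab \cite{OS24} obtained the $H^1$ error $C\exp(-bM^{1/(1+\delta d)})$ for weighted Gevrey functions of order $\delta\ge1$ with point singularities, in dimension $d=2,3$, with ReLU and ReLU$^2$ activations. Their result is the starting point of this work. Its exponent tends to zero as $\delta\to\infty$, and we study what happens beyond that limit. Weighted analytic functions with point and edge singularities are treated in \cite{MOPS}, and the corresponding regularity theory in \cite{CDN}.

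\subsubsection{Expression Rates from the Data}
Bounds for the NN complexity of a solution in terms of that of the data are proved in \cite{MLR,GH,CLL}. These works address the dependence on the dimension, and their size bounds grow at least algebraically in $1/\varepsilon$ at accuracy $\varepsilon$. Conditional lower bounds on the running time of algorithms with NN inputs, including Poisson solvers, are given in \cite{FGZ}. Hardness of computing a NN does not by itself exclude that a small NN exists. The observation that lower bounds for NN size entail lower bounds for Boolean circuits is developed in \cite{VRPS}.

\subsubsection{Bit Complexity}
Integration of polynomial time computable functions is $\#\mathrm P$-hard, even for $C^\infty$ integrands \cite{Fri,Ko}. The closest earlier result is due to Kawamura, Steinberg and Ziegler \cite{KSZ}, who showed that the Poisson equation in a ball has the complexity of $\#\mathrm P$. We take the encoding of witnesses by small bumps from these works. That Gevrey regularity makes integration tractable is shown in \cite{KMRZ}. For the Riemann map of a general planar domain, \cite{BBY} gives a $\#\mathrm P$ lower bound and, by derandomizing random walks, a polynomial space upper bound. For linear evolution equations, \cite{KPSZ} gives polynomial space bounds, and counting bounds in constant coefficient cases.

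\subsection{Contributions}

All results concern \emph{moderate} NNs, whose weights and neuron values are at most exponentially large (Def.~\ref{def:nn}). Their depth is unrestricted.

Our main result is Thm.~\ref{thm:main}. It concerns $-\nabla\cdot(A\nabla u)=f$ with homogeneous Dirichlet conditions, for measurable, uniformly elliptic $A$ and bounded open sets with a Hardy inequality. The shift theorem holds for all these problems \emph{if and only if} $\#\mathrm P\subset\mathrm{FP/poly}$. We also exhibit three single problems with smooth data, each of which is complete: if its solution has an exponential rate in $L^1$, then every solution in the class has one in $H^1$. Thus the shift theorem is false unless the polynomial hierarchy collapses. Conversely, any counterexample in this class would prove a superpolynomial circuit lower bound for the permanent.

The principal new ingredient is the upper bound, since no formula for the Green function is available. We show that a \emph{bounded} number of nested summations solves a Galerkin system with exponentially many unknowns, on an arbitrary subset of a uniform grid. The argument combines Nisan's pseudorandom generator with operator preconditioning.

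Three further theorems describe the roles of the hypotheses.
\begin{itemize}
\item \emph{Smoothness} (Thm.~\ref{thm:gevrey}). For the Poisson equation on the cube, with compactly supported sources, Gevrey bounds of any order give exponential rates. Under the exponential hardness hypothesis (X) below, derivative bounds $W_k$ with $\log W_k/(k\log k)\to\infty$ never suffice, even if the source itself has an exponential rate. For $C^k$ sources the rate can then drop from exponential to algebraic.
\item \emph{Contrast} (Thm.~\ref{thm:contrast}). On the cube, with NN data, polynomial size bounds that are independent of the contrast of a scalar coefficient hold if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$.
\item \emph{Geometry} (Thm.~\ref{thm:holes}). There is a planar domain whose distance function has an exponential rate, while the solution of $-\Delta u=1$ has at best an algebraic one. This needs no complexity hypothesis.
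\end{itemize}

\subsection{Layout}
Sect.~\ref{sec:setting} fixes the setting. Sect.~\ref{sec:nn} translates between NNs and circuits. Sect.~\ref{sec:galerkin} treats Galerkin solutions on exponentially fine meshes. Sect.~\ref{sec:hard} constructs solutions which encode counting problems. The main results are in Sect.~\ref{sec:main}, and Sect.~\ref{sec:concl} states their limitations.

\section{Expressible Data and Complexity Hypotheses}\label{sec:setting}

We fix $d\ge2$ and write $Q=(0,1)^d$, $t_+=\max\{t,0\}$ and $\clip(t)=t_+-(t-1)_+$. The symbol $\poly(a,b,\dots)$ denotes a quantity bounded by $C(1+a+b+\dots)^C$. Constants may depend on $d$ and on data that have been fixed, but not on the listed arguments.

\subsection{Neural Network Definitions}

As in \cite{OS24}, a NN $\Phi$ alternates affine maps with componentwise activations, and each hidden neuron uses $t_+$ or $t_+^2$. Its realization is $\real\Phi$. Its size is the number of nonzero weights and biases.

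\begin{definition}\label{def:nn}
A NN is \emph{$M$-moderate} if its size is at most $M$, and if its weights, its biases and the values of all its affine maps, for inputs in $\overline Q$, are bounded by $2^M$ in modulus. For a normed space $X$ of functions on a subset of $\overline Q$, let $\E(X)$ consist of all $v\in X$ such that for every $n\in\N$ some $\poly(n)$-moderate NN satisfies $\|v-\real\Phi\|_X\le2^{-n}$.
\end{definition}

Equivalently, $M$-moderate NNs achieve the error $C\exp(-bM^\gamma)$ for some $b,C,\gamma>0$. A NN of size $M$ with weights and biases bounded by $2^{\poly(M)}$ is $\poly(M)$-moderate whenever ReLU$^2$ occurs in only $O(\log M)$ layers. This covers pure ReLU NNs and the architecture of \cite{OS24} under such weight bounds.

\subsection{The Dirichlet Problem}

A matrix is \emph{$\kappa$-elliptic}, $\kappa\in\N$, if $\xi\cdot A\xi\ge\kappa^{-1}|\xi|^2$ and $|A\xi|\le\kappa|\xi|$ for all $\xi\in\R^d$. Symmetry is not required. For an open set $D\subset Q$ put $\varrho=\dist(\cdot,\R^d\setminus D)$. We consider the solution $u\in H^1_0(D)$, extended by zero, of
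\begin{equation}\label{eq:pde}
\int_D A\nabla u\cdot\nabla v=\int_D fv\qquad\text{for all }v\in H^1_0(D).
\end{equation}

\begin{definition}\label{def:adm}
The data $(D,A,f)$ are \emph{admissible} if
\begin{itemize}
\item[(i)] Hardy's inequality $\|v/\varrho\|_{L^2(D)}\le H\|\nabla v\|_{L^2(D)}$ holds on $H^1_0(D)$, for some $H\ge1$;
\item[(ii)] some $\varphi\in\E(C(\overline Q))$ satisfies $C_\varphi^{-1}\varrho\le\varphi\le C_\varphi\varrho$ on $\overline Q$, with $C_\varphi\in\N$;
\item[(iii)] $A$ is $\kappa$-elliptic a.e.\ in $Q$ for some $\kappa$, its entries lie in $\E(L^1(Q))$, and $f\in\E(L^2(Q))$.
\end{itemize}
\end{definition}

Condition (i) holds for Lipschitz domains and for all simply connected planar domains \cite{Anc}. Discontinuous coefficients and fractal boundaries are allowed.

\subsection{Circuits and Counting}

We refer to \cite{AB} for complexity classes and standard facts about them. Circuits are Boolean, with AND and NOT gates. An \emph{array} is a family of numbers indexed by bit strings of a fixed length. It has \emph{cost} $s$ if that length is at most $s$, its entries have at most $s$ binary digits on either side of the point, and a circuit of size at most $s$ maps an index to the digits of the positive and negative parts of the entry.

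We identify $\{0,1\}^m$ with $\{0,\dots,2^m-1\}$. A \emph{counting family} is a sequence
\begin{equation}\label{eq:count}
F_m(i)=\sum_{j=0}^{2^m-1}P_m(i,j),\qquad 0\le i<2^m,
\end{equation}
where $P_m(i,j)\in\{0,1\}$ has cost $\poly(m)$. The \emph{permanent family} is an example. For square $m$, read $i$ and $j$ as $0/1$ matrices, and let $P_m(i,j)=1$ when $j$ is a permutation matrix with $j\le i$ entrywise. For other $m$, let $P_m=0$. We use two statements.
\begin{itemize}
\item[(C)] $\#\mathrm P\subset\mathrm{FP/poly}$.
\item[(X)] For some counting family and some $c>0$, the array $F_m$ does not have cost $2^{cm}$ for infinitely many $m$.
\end{itemize}
By Valiant's theorem \cite{Val}, (C) holds if and only if the permanent family has cost $\poly(m)$. By the Karp--Lipton theorem, (C) would collapse the polynomial hierarchy. It is believed to be false, but this is unproved. Hypothesis (X) is a strong form of its negation. It holds, for example, if there are permutations of $\{0,1\}^r$ with circuits of size $\poly(r)$ whose inverses need size $2^{\Omega(r)}$, because each bit of the inverse is a count.

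\begin{proposition}[Summation]\label{prop:sum}
Assume (C). If the array $a(x,y)$ has cost $s$, then $x\mapsto\sum_ya(x,y)$ has cost $\poly(s)$.
\end{proposition}

\begin{proof}
We may assume $a\ge0$. Then $2^s\sum_ya(x,y)$ is the number of pairs $(y,z)$ with $z\in\Z$ and $0\le z<2^sa(x,y)$. As a function of $x$ and of the description of the circuit, this is one fixed function in $\#\mathrm P$. Apply (C) and hard-wire the description.
\end{proof}

Each use of Prop.~\ref{prop:sum} may raise the cost to a power. We can therefore nest it only a bounded number of times.

\section{Neural Networks and Boolean Circuits}\label{sec:nn}

For $\ell\in\N$ let $h=2^{-\ell}$ and $\V_\ell=h\Z^d\cap\overline Q$. Nodes are indexed by their binary digits. The hat functions of the Kuhn triangulation with these nodes are $\theta_q(x)=\theta((x-q)/h)$, where
\[
\theta(y)=\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big)_+ .
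\]
The next two propositions use standard rounding and digit extraction arguments, cf.\ \cite{VRPS}. The second is exact, which permits estimates in $H^1$.

\begin{proposition}\label{prop:tocirc}
If $\Phi$ is $M$-moderate, then $\real\Phi$ has Lipschitz constant $2^{\poly(M)}$ on $\overline Q$. Its values on $\V_\ell$ are within $2^{-n}$ of an array of cost $\poly(M,\ell,n)$.
\end{proposition}

\begin{proof}
Unless $\real\Phi$ is constant, there are at most $M$ layers. At most $M$ neurons are not identically zero. Within distance $1$ of the values attained on $\overline Q$, each affine map and each activation has Lipschitz constant at most $2^{CM}$. This gives the first claim. It also shows that fixed point evaluation with $n+\ell+CM^2$ digits has error at most $2^{-n}$.
\end{proof}

\begin{proposition}\label{prop:tonn}
If the array $(v_q)_{q\in\V_\ell}$ has cost $s$, then some $\poly(s)$-moderate ReLU NN realizes $\sum_qv_q\theta_q$ on $\overline Q$.
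\end{proposition}

\begin{proof}
Split the nodes into $4^d$ classes according to $\nu=q/h\bmod4\in\{0,1,2,3\}^d$. It suffices to treat one class.

\textbf{Step 1.} For a coordinate $x_k$ put $t=x_k/h+4-\nu_k\in[1,2^\ell+4]$. Starting from $t$, perform
\[
\beta_b=\clip(t-2^b+2),\qquad t\leftarrow t-2^b\beta_b,\qquad b=\ell+2,\dots,2,
\]
and call the result $y_k$. If initially $|t-4j|\le1$ for an integer $j$, then the $\beta_b$ are the binary digits of $4j$, and $y_k$ is the initial value of $t-4j$. Starting from $t$ again, the folds $t\leftarrow2^b-|t-2^b|$, $b=\ell+2,\dots,1$, produce $\eta_k=\dist(t,4\Z)$. Since $0\le\theta(y)\le(1-|y_k|)_+$, the function
\[
\Theta=\min\{\theta(y_1,\dots,y_d),(1-\eta_1)_+,\dots,(1-\eta_d)_+\}
\]
is the sum of the hat functions of the class. Where $\Theta>0$, exactly one of them, $\theta_q$, is nonzero, and the digits $\beta_b$ determine $q$.

\textbf{Step 2.} Feed these digits into a circuit which computes $q$ and then the digits $\beta^\pm_b$ of $(\pm v_q)_+$. Realize NOT by $1-a$ and AND by $(a+a'-1)_+$. All values then stay in $[0,1]$ for every input. Hence
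\[
\sum_{|b|\le s}2^b\big(\min\{\beta_b^+,\Theta\}-\min\{\beta_b^-,\Theta\}\big)
\]
equals $v_q\theta_q$ where $\Theta>0$, and vanishes elsewhere. These are $\poly(s)$ ReLU operations with weights bounded by $2^{\poly(s)}$.
\end{proof}

\begin{remark}\label{rem:lip}
By nodal interpolation, a Lipschitz function belongs to $\E(C(\overline Q))$ if its values on $\V_n$ are within $2^{-n}$ of arrays of cost $\poly(n)$.
\end{remark}

\section{NN Emulation of Galerkin Solutions on Exponentially Fine Meshes}\label{sec:galerkin}

Let $Z\subset\V_\ell\cap Q$ be any set of interior nodes, and let $V_Z=\operatorname{span}\{\theta_q:q\in Z\}$. Arrays indexed by $Z$ are extended by zero. In view of Prop.~\ref{prop:tonn}, we need to bound the cost of the nodal values of Galerkin solutions in $V_Z$.

\subsection{The Discrete Green Function}

We use the following theorem.

\begin{proposition}[Nisan \cite{Nis}]\label{prop:nisan}
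There is $c>0$ with the following property for all $r,k\in\N$ with $k\le cr$. Let the \emph{seed} consist of $y\in\mathbb F_2^r$ and affine maps $L_1,\dots,L_k$ of $\mathbb F_2^r$, all independent and uniformly distributed. For $j=\sum_{b=1}^kj_b2^{b-1}$ with $j_b\in\{0,1\}$, put $y_j=L_1^{j_1}\circ\dots\circ L_k^{j_k}(y)$. Then, for every finite automaton over the alphabet $\mathbb F_2^r$ with at most $2^{cr}$ states, the probabilities of accepting $(y_j)_{j<2^k}$ and of accepting a uniformly random word of length $2^k$ differ by at most $2^{-cr}$.
\end{proposition}

\begin{proposition}\label{prop:green}
Assume (C), and let the indicator of $Z$ have cost $s$. Let $\mathbf S=(\int\nabla\theta_q\cdot\nabla\theta_p)_{p,q\in Z}$. Then $\mathbf S^{-1}$ is entrywise within $2^{-n}$ of an array of cost $\poly(s,n)$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} On a Kuhn simplex, each partial derivative is a difference quotient along an axis-parallel edge. Each such edge lies in $d!$ simplices of volume $h^d/d!$. Therefore $\mathbf S=2d\,h^{d-2}(I-\Pi)$, where $\Pi$ is the transition matrix of the simple random walk $(X_t)$ on $h\Z^d$, restricted to $Z$. It is a principal submatrix of the corresponding matrix for all interior nodes, so $\|\Pi\|\le\cos(\pi h)\le1-h^2$. Hence
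\[
(I-\Pi)^{-1}_{pq}=\sum_{t\ge0}(\Pi^t)_{pq},\qquad
(\Pi^t)_{pq}=\Pr[X_0,\dots,X_t\in Z,\ X_t=q\mid X_0=p].
\]
Put $n'=n+d\ell+2$ and $k=2\ell+n'$. The terms with $t\ge2^k$ contribute at most $h^{-2}\exp(-2^{n'})\le2^{-n'}$.

\textbf{Step 2.} Let a letter in $\mathbb F_2^r$, read as an integer modulo $2d$, select a step of the walk. For uniform letters, this changes the law of the first $2^k$ steps by at most $2d\,2^{k-r}$ in total variation. For fixed $p,q$ and $t<2^k$, the event above is recognized by an automaton which stores the position, the time and whether $Z$ has been left. It has $2^{O(\ell+k)}$ states. Take $r=Ck$ with $C$ large. By Prop.~\ref{prop:nisan}, driving the walk by $(y_j)$ changes the sum over $t<2^k$ by at most $2^{-n'}$.

\textbf{Step 3.} The seed has $\poly(s,n)$ bits. The $j$-th step is an array of cost $\poly(s,n)$ in the seed and $j$. It does not depend on the position of the walk. We can therefore proceed with three nested applications of Prop.~\ref{prop:sum}:
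\begin{enumerate}
\item Sum the steps with $j<t$. This gives $X_t$ as a function of $p$, $t$ and the seed.
\item Count the times $j\le t$ with $X_j\notin Z$. This decides whether the event occurs.
\item Sum the indicator of the event over all seeds and all $t<2^k$.
\end{enumerate}
Divide by the number of seeds, multiply by $h^{2-d}/(2d)$, and round.
\end{proof}

\subsection{Rough Coefficients}

\begin{proposition}\label{prop:galerkin}
Assume (C). Let $\tilde A$ and $\tilde f$ be constant on each grid cube, with $\tilde A$ $\kappa$-elliptic. Suppose that their values and the indicator of $Z$ have cost $s$. Let $u_Z\in V_Z$ satisfy $\int\tilde A\nabla u_Z\cdot\nabla v=\int\tilde fv$ for all $v\in V_Z$. Then there is a $\poly(s,n,\kappa)$-moderate ReLU NN with $\real\Phi|_{\overline Q}\in V_Z$ and $\|u_Z-\real\Phi\|_{H^1(Q)}\le2^{-n}$.
\end{proposition}

\begin{proof}
Write the Galerkin system as $\mathbf{Ku}=\mathbf f$, and put
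\[
\mathbf B=I-\kappa^{-3}\mathbf S^{-1}\mathbf K,\qquad \mathbf g=\kappa^{-3}\mathbf S^{-1}\mathbf f .
\]
In the norm induced by $\mathbf S$, ellipticity gives $\|\mathbf B\|^2\le1-2\kappa^{-4}+\kappa^{-4}=1-\kappa^{-4}$. This norm is equivalent to the maximum norm up to factors $2^{Cs}$. Thus $\mathbf u=\sum_{j\ge0}\mathbf B^j\mathbf g$, and truncation at $J=\lceil C\kappa^4(s+n')\rceil$ has entrywise error at most $2^{-n'}$.

The dimension of the system and the entries of $\mathbf B$ and $\mathbf g$ are bounded by $2^{Cs}$. By Props.~\ref{prop:green} and \ref{prop:sum}, these entries are within $2^{-n''}$ of arrays of cost $\poly(s,n'')$. Substituting these arrays changes the truncated series by at most $2^{CsJ-n''}$, so $n''=\poly(s,n',\kappa)$ suffices. Finally,
\[
(\mathbf B^j\mathbf g)_p=\sum_{q_1,\dots,q_j}\mathbf B_{pq_1}\mathbf B_{q_1q_2}\cdots\mathbf B_{q_{j-1}q_j}\mathbf g_{q_j}.
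\]
For $j\le J$, the substituted product has cost $\poly(s,n',\kappa)$ as an array in $(p,q_1,\dots,q_j)$. Each term of the series thus needs just one further use of Prop.~\ref{prop:sum}, and these uses are not nested. A nodal error $\epsilon$ gives an $H^1$ error at most $C\epsilon/h$. Take $n'=n+\ell+C$ and apply Prop.~\ref{prop:tonn}.
\end{proof}

\subsection{Resolution of the Solution}

It remains to show that $\ell=\poly(n)$ suffices for admissible data. Step 1 below is the classical weighted energy argument, cf.\ \cite{Dav}.

\begin{proposition}\label{prop:smooth}
Let $(D,A,f)$ be admissible. There is $\beta>0$ such that
\begin{equation}\label{eq:equi}
\|B\nabla u\|_{L^2(D)}\le C\|B\|_{L^1(D)}^\beta\qquad\text{for all matrix fields with }|B|\le4\kappa .
\end{equation}
For every $n\in\N$ there are $t=2^{-\poly(n)}$ and $w\in C^2(\R^d)$, supported in $\{\varrho\ge t/2\}$, with $\|u-w\|_{H^1}\le2^{-n}$ and $\|w\|_{C^2}\le2^{\poly(n)}$.
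\end{proposition}

\begin{proof}
Unmarked norms are $L^2$ norms, and $0<t\le1$.

\textbf{Step 1.} Let $\alpha=1/(8\kappa^2H)$ and $\omega=\max\{\varrho,t\}^{-\alpha}$. Then $|\nabla\omega|\le\alpha\omega/\varrho$ and $\varrho\omega\le1$. Hardy's inequality for $\omega u$ gives $\|\omega u/\varrho\|\le2H\|\omega\nabla u\|$. Testing \eqref{eq:pde} with $\omega^2u$ gives
\[
\kappa^{-1}\|\omega\nabla u\|^2\le\big(2\kappa\alpha\|\omega\nabla u\|+\|f\|\big)\|\omega u/\varrho\| .
\]
Hence $\|\omega\nabla u\|\le4\kappa H\|f\|$, and
\begin{equation}\label{eq:layer}
\|\nabla u\|_{L^2(0<\varrho<2t)}+\|u/\varrho\|_{L^2(0<\varrho<2t)}\le Ct^\alpha .
\end{equation}

\textbf{Step 2.} Meyers' interior estimate \cite{Mey} provides $p=p(d,\kappa)>2$ such that $\|\nabla u\|_{L^p(B(x,t))}\le Ct^{-C}(\|u\|_{H^1}+\|f\|)$ whenever $B(x,2t)\subset D$. Cover $\{\varrho\ge2t\}$ by $Ct^{-d}$ such balls. H\"older's inequality and \eqref{eq:layer} yield
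\[
\|B\nabla u\|\le Ct^\alpha+Ct^{-C}\|B\|_{L^1}^{1/2-1/p}.
\]
Choosing $t$ as a small power of $\min\{1,\|B\|_{L^1}\}$ proves \eqref{eq:equi}.

\textbf{Step 3.} Let $v=u\clip(\varrho/t-1)$. It is supported in $\{\varrho\ge t\}$, and $\|\nabla(u-v)\|\le Ct^\alpha$ by \eqref{eq:layer}. Write $v_z=v(\cdot+z)$ for $|z|\le t/4$, and put $e=v_z-v$. Both $e$ and $e_{-z}$ are supported in $\{\varrho\ge t/2\}$ and belong to $H_0^1(D)$. A change of variables and \eqref{eq:pde} give
\begin{align*}
\int A\nabla e\cdot\nabla e&=\int A_{-z}\nabla v\cdot\nabla e_{-z}-\int A\nabla v\cdot\nabla e\\
&=\int(A_{-z}-A)\nabla u\cdot\nabla e_{-z}+\int f(e_{-z}-e)+O(t^\alpha\|\nabla e\|).
\end{align*}
By \eqref{eq:equi},
\[
\|\nabla(v_z-v)\|\le C\big(\|A_{-z}-A\|_{L^1(\varrho\ge t/2)}^\beta+|z|+t^\alpha\big).
\]
For every $n'$, Prop.~\ref{prop:tocirc} shows that $A$ is within $2^{-n'}$ in $L^1(Q)$ of a function with Lipschitz constant $2^{\poly(n')}$. Take $n'=Cn$ and $t=2^{-Cn}$ with a large integer $C$. Then $\|u-v_z\|_{H^1}\le2^{-n}$ for all $|z|\le\delta$, with some $\delta=2^{-\poly(n)}\le t/4$. Let $w$ be the mollification of $v$ at radius $\delta$.
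\end{proof}

\section{Solutions Which Encode Counting Problems}\label{sec:hard}

The weights of a NN may store the answers to polynomially many instances of any problem. We therefore place \emph{all} instances in one solution, near a single point, and let the input of the NN select the instance.

\subsection{Reading Moments from Point Values}

Fix a point $c$ with dyadic coordinates and a large integer $m_0\ge16$. For $m\ge m_0$ and $0\le i<2^m$ put
\[
c_{m,i}=c+(4^{-m}+8^{-m}i)e_1,\qquad R_m=8^{-m-1}.
\]
The open balls $B(c_{m,i},4R_m)$ are pairwise disjoint, over all $m$ and $i$. Let $\Sigma=\{1<|y|<4\}$. Fix a radial $\phi\in C_c^\infty(B(0,3))$ with $\phi=1$ on $B(0,2)$, and let $\Psi$ be one of $\phi$, $y_1\phi$, $y_d\phi$. Then $\Delta\Psi$ is supported in $\{2\le|y|\le3\}$.

\begin{proposition}\label{prop:read}
Let $u\in L^1(D)$ and $\iota\in\{0,1\}$. Let $U_{m,i}$ be uniformly bounded harmonic functions on $\Sigma$. Suppose that
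\begin{equation}\label{eq:U}
c_{m,i}+R_my\in D\quad\text{and}\quad U_{m,i}(y)=u(c_{m,i}+R_my)+\tfrac\iota2R_m^2y_d^2
\end{equation}
either for all $y\in\Sigma$, or for all $y\in\Sigma$ with $y_d>0$. In the second case, suppose that the $U_{m,i}$ are odd in $y_d$. Put $T_m(i)=\int_\Sigma U_{m,i}\Delta\Psi$.

Let $m$ be large, $N\ge m$, and $v\in C(\overline Q)$ with $\|u-v\|_{L^1(D)}\le2^{-(6d+3)N}$. Then there are $K\le CN^d$ points $x_k$ and numbers $|\mu_k|\le CN^d$, all independent of $i$, such that
\begin{equation}\label{eq:read}
\Big|T_m(i)-\mu_0-\sum_{k=1}^K\mu_k\,v(x_k+8^{-m}ie_1)\Big|\le2^{-N}\qquad\text{for all }0\le i<2^m .
\end{equation}
If $v$ is realized by an $M$-moderate NN, then $T_m$ is within $2^{1-N}$ of an array of cost $\poly(M,N)$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} On $\{5/4\le|y|\le15/4\}$ we have $|\partial^\alpha U_{m,i}|\le C^{|\alpha|+1}|\alpha|!$. Cover the support of $\Delta\Psi$ by finitely many small, non-overlapping cubes in $\{3/2\le|y|\le7/2\}$, none of which crosses $\{y_d=0\}$. If they are small enough, tensor product interpolation of degree $2N$ at interior Chebyshev nodes has error at most $C2^{-2N}$ on each. Its Lebesgue constant is at most $CN^d$. Integrating the interpolant against $\Delta\Psi$ gives
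\[
\Big|T_m(i)-\sum_{k=1}^K\mu_kU_{m,i}(y^k)\Big|\le C2^{-2N},\qquad K+\sum_k|\mu_k|\le CN^d .
\]
In the odd case, reflect the nodes with $y_d^k<0$ and change the signs of their weights. By \eqref{eq:U}, the sum equals $\mu_0+\sum_k\mu_ku(z_{k,i})$, where $z_{k,i}=c_{m,i}+R_my^k$ and $\mu_0$ does not depend on $i$.

\textbf{Step 2.} Let $\delta=2^{-6N}$. For $\tau\in(0,\delta)^d$, the segment from $z_{k,i}$ to $z_{k,i}+\tau$ stays in the region covered by \eqref{eq:U}. On it, $|\nabla u|\le C/R_m$. Thus $|u(z_{k,i}+\tau)-u(z_{k,i})|\le C2^{-3N}$. Moreover,
\[
\delta^{-d}\int_{(0,\delta)^d}\sum_{k,i}|(u-v)(z_{k,i}+\tau)|\,d\tau\le K2^m\delta^{-d}\|u-v\|_{L^1(D)}\le K2^{-2N}.
\]
Choose one $\tau$ for which the integrand is at most its mean, and put $x_k=z_{k,0}+\tau$. The total error is at most $CN^{2d}2^{-2N}\le2^{-N}$, which proves \eqref{eq:read}. For the last claim, round the $x_k$ and $\mu_k$ to $\poly(M,N)$ digits and use Prop.~\ref{prop:tocirc}.
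\end{proof}

\subsection{Three Model Problems}

Fix a counting family \eqref{eq:count} and integers $N_m\ge16m$. Let $r_m=2^{-m-2}R_m=2^{-4m-5}$. Let $\psi(y)=\exp(-1/(1-|y|^2))$ for $|y|<1$ and $\psi(y)=0$ otherwise. This function is of Gevrey order $2$. Define
\begin{equation}\label{eq:g}
g(x)=\sum_{m\ge m_0}2^{-N_m}\sum_{i,j}P_m(i,j)\,\psi\Big(\frac{x-c_{m,i}-2jr_me_1}{r_m}\Big).
\end{equation}
The bumps do not overlap, and those with given $(m,i)$ lie in $B(c_{m,i},R_m/2)$. Hence $0\le g\le1$, and
\begin{equation}\label{eq:gder}
\|\partial^\alpha g\|_\infty\le C^{k+1}k!^2\sup_{m\ge m_0}2^{4mk-N_m},\qquad k=|\alpha|,
\end{equation}
for every $k$ with $N_m-4mk\to\infty$. For such $k$ the series converges in $C^k$. In particular $g\in C^3$, and $\|g\|_{C^3}\to0$ as $m_0\to\infty$. Away from $c$, the function $g$ is locally of Gevrey order $2$.

We have $g\in\E(C(\overline Q))$ by Rem.~\ref{rem:lip}. Indeed, at accuracy $2^{-n}$ only levels with $N_m\le n+1$ matter, and these have $m\le n$. On each such level, a circuit finds the only relevant pair $(i,j)$ by rounding $x_1$, and then evaluates $P_m$ and $\psi$.

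We write $x=(x',x_d)$ and consider three problems, in which $g$ perturbs the source, the coefficient and the geometry, respectively:
\begin{itemize}
\item[(S)] $D=Q$, $A=I$, $f=g$;
\item[(A)] $D=Q$, $A=(1+g)I$, $f=1$;
\item[(G)] $D=\{x\in Q:x_d>g(x',0)\}$, $A=I$, $f=1$.
\end{itemize}
Let $u_0\in H_0^1(Q)$ solve $-\Delta u_0=1$. In (S) and (A), we choose a dyadic $c\in Q$ with $\partial_1u_0(c)\ne0$. In (G), we take $c=(\frac12,\dots,\frac12,0)$. All three problems are admissible. In (G), the domain is Lipschitz, and one may take $\varphi=\min\{\dist(x,\partial Q),(x_d-g(x',0))_+\}$.

By Schauder theory, $u$ is $C^2$ near $c$, up to the boundary in (G). In (A), $u\to u_0$ in $C^1$ near $c$ as $m_0\to\infty$, so $\partial_1u(c)\ne0$ for $m_0$ large. In (G), $\partial_du(c)>0$ by Hopf's lemma.

\begin{proposition}\label{prop:hard}
Let $u$ solve (S), (A) or (G). There is $C_0$ such that the following holds for all large $m$. If an $M$-moderate NN satisfies $\|u-\real\Phi\|_{L^1(D)}\le2^{-C_0N_m}$, then $F_m$ has cost $\poly(M,N_m)$.
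\end{proposition}

\begin{proof}
Write $z=c_{m,i}$, $R=R_m$, $B=B(z,R)$ and $w=u+\frac\iota2(x_d-c_d)^2$. Here $\iota=0$ in (S) and $\iota=1$ otherwise. In (S) and (A), $w$ is harmonic in $z+R\Sigma$. In (G), the bumps of the boundary near $z$ lie in $B$, because $2^{-N_m}<R/2$. So $w$ is harmonic in the upper half of $z+R\Sigma$, vanishes on its flat part, and extends by odd reflection. Thus Prop.~\ref{prop:read} applies in each case. We compute $T_m(i)$.

In (S), take $\Psi=\phi$ and test with $\Psi((x-z)/R)$. This gives
\[
-R^{d-2}T_m(i)=\int_Bg=2^{-N_m}r_m^dF_m(i)\int\psi .
\]

In (A), take $\Psi=y_1\phi$ and test with $\chi=R\Psi((x-z)/R)$. Since $\nabla\chi=e_1$ on $B$, we obtain
\[
R^{d-1}T_m(i)=\int w\Delta\chi=\int_Bg\,\partial_1u=\big(\partial_1u(c)+O(4^{-m})\big)\,2^{-N_m}r_m^dF_m(i)\int\psi .
\]

In (G), take $\Psi=y_d\phi$ and $\chi=R\Psi((x-z)/R)$, and write $\zeta(x')=g(x',0)$. On the part of the graph inside $B$ we have $\chi=\zeta$, $\nabla\chi=e_d$ and $w=\zeta^2/2$. On the flat boundary, $w$ and $\chi$ vanish. Green's identity in $D$ gives
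\begin{align*}
\tfrac12R^{d-1}T_m(i)&=\int_{|x'-z'|<R}\zeta\,\big(\partial_dw-\nabla'w\cdot\nabla\zeta-\zeta/2\big)\,dx'\\
&=\big(\partial_du(c)+O(4^{-m})\big)\,2^{-N_m}r_m^{d-1}F_m(i)\int\psi(y',0)\,dy' .
\end{align*}
Here we used $\zeta+|\nabla\zeta|\le C2^{4m-N_m}\le C4^{-m}$.

Since $F_m\le2^m$, in each case there is a number $\lambda_m$, independent of $i$, with
\begin{equation}\label{eq:lambda}
|\lambda_m|\le2^{CN_m},\qquad|\lambda_mT_m(i)-F_m(i)|\le C2^{-m}.
\end{equation}
Apply Prop.~\ref{prop:read} with $N$ a sufficiently large multiple of $N_m$. Multiply by a rounded value of $\lambda_m$, and round to the nearest integer.
\end{proof}

\begin{remark}[Other architectures]\label{rem:arch}
The points in \eqref{eq:read} are affine in the digits of $i$. Suppose that a NN of size $M$, with arbitrary real weights and arbitrary continuous activations, attains the accuracy in Prop.~\ref{prop:hard}. By \eqref{eq:read} and \eqref{eq:lambda}, a NN of size $M\poly(N_m)$, with the same depth and activations, then approximates $F_m$ within $1/4$. Moderateness is used only to pass from this NN to a Boolean circuit.
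\end{remark}

\section{Exponential Expressivity of Solutions}\label{sec:main}

\subsection{The Shift Theorem}

\begin{theorem}\label{thm:main}
Let $d\ge2$. Build (S), (A) and (G) from the permanent family with $N_m=m^2$, so that $g\in C^\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\#\mathrm P\subset\mathrm{FP/poly}$.
\item[(b)] For all admissible $(D,A,f)$, the solution of \eqref{eq:pde} belongs to $\E(H^1(D))$.
\item[(c)] The solution of at least one of (S), (A), (G) belongs to $\E(L^1(D))$.
\end{itemize}
If they hold, the NNs in (b) can be chosen with ReLU activation only, and with realizations that vanish on $\overline Q\setminus D$.
\end{theorem}

\begin{proof}
(b) implies (c), since the three problems are admissible. If (c) holds, Prop.~\ref{prop:hard} applies with $M=\poly(m)$. The permanent family then has cost $\poly(m)$, which is (a).

Assume (a), and fix $n$. Take $t$, $w$ and $\beta$ from Prop.~\ref{prop:smooth}. Below, $\ell=\poly(n)$ is chosen sufficiently large.

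\textbf{Step 1.} Let $\tau=t/(8C_\varphi)$. By Prop.~\ref{prop:tocirc}, the nodal values of $\varphi$ are within $\tau/2$ of an array $\tilde\varphi$ of cost $\poly(n)$. Put $Z=\{q:\tilde\varphi_q\ge\tau\}$. Every node with $\varrho\ge t/4$ belongs to $Z$, and $\varrho\ge t/(16C_\varphi^2)$ on $Z$. For large $\ell$, all functions in $V_Z$ are therefore supported in $D$, and $V_Z$ contains the nodal interpolant $w_h$ of $w$. Also $\|w-w_h\|_{H^1}\le Ch\|w\|_{C^2}\le2^{-n}$.

\textbf{Step 2.} Sample NN approximations of $A$ and $f$ at one vertex of each grid cube. By Prop.~\ref{prop:tocirc}, this gives piecewise constant $\tilde A$ and $\tilde f$ of cost $\poly(n)$ with
\[
\|A-\tilde A\|_{L^1(Q)}\le C2^{-n/\beta},\qquad\|f-\tilde f\|_{L^2(Q)}\le2^{-n}.
\]
A circuit can test whether a value of $\tilde A$ is $2\kappa$-elliptic by computing principal minors. Where it is not, replace it by $I$. On those cubes $|A-\tilde A|\ge1/(2\kappa)$ held before the replacement, so the $L^1$ error grows by at most a constant factor.

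\textbf{Step 3.} Let $u_Z$ be the Galerkin solution for $\tilde A$ and $\tilde f$, and put $e=u_Z-w_h$. By \eqref{eq:pde},
\[
\int\tilde A\nabla e\cdot\nabla e=\int\tilde A\nabla(u-w_h)\cdot\nabla e+\int(A-\tilde A)\nabla u\cdot\nabla e+\int(\tilde f-f)e .
\]
With \eqref{eq:equi} this gives $\|u-u_Z\|_{H^1}\le C2^{-n}$. Prop.~\ref{prop:galerkin} now yields (b) and the final assertion.
\end{proof}

\subsection{The Gevrey Threshold}

For a sequence $W=(W_k)_{k\ge0}$ of positive numbers, let $\mathcal C_W$ consist of all $f\in C_c^\infty(Q)$ with $\|\partial^\alpha f\|_\infty\le C_f^{|\alpha|+1}W_{|\alpha|}$ for some $C_f$ and all $\alpha$. The Gevrey classes correspond to $W_k=k!^\delta$. Part (i) below is the familiar positive result, included for comparison.

\begin{theorem}\label{thm:gevrey}
Let $u_f\in H^1_0(Q)$ solve $-\Delta u_f=f$.
\begin{itemize}
\item[(i)] If $\limsup_k\frac{\log W_k}{k\log k}<\infty$, then $u_f\in\E(H^1(Q))$ for all $f\in\mathcal C_W$.
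\item[(ii)] Assume (X). If $\frac{\log W_k}{k\log k}\to\infty$, there is $f\in\mathcal C_W\cap\E(C(\overline Q))$ with $u_f\notin\E(L^1(Q))$. This $f$ is locally of Gevrey order $2$ away from one point.
\item[(iii)] Assume (X). For every $k\in\N$ there are $f\in C^k_c(Q)\cap\E(C(\overline Q))$ and $\gamma<\infty$ such that, for infinitely many $M$, all $M$-moderate NNs satisfy $\|u_f-\real\Phi\|_{L^1(Q)}>M^{-\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The odd periodic extension of $f$ is of some Gevrey order $\delta$. The sine coefficients of $u_f$ are thus bounded by $C\exp(-b|\nu|^{1/\delta})$. A partial sum of degree $\poly(n)$ has $H^1$ error $2^{-n}$ and uniformly bounded $C^2$ norm. Its values on $\V_n$ are within $2^{-2n}$ of an array of cost $\poly(n)$. Apply Prop.~\ref{prop:tonn} to this array.

(ii) Use (S) with the counting family from (X). Let $N_m$ be the least integer with $N_m\ge m^2$ and
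\[
N_m\ge4mk-\log_2(W_k/k!^2)\qquad\text{for all }k\ge0 .
\]
Fix any $L>0$. For all large $k$ we have $\log_2(W_k/k!^2)\ge Lk\log_2k$, and then the right-hand side is positive only if $k<2^{4m/L}$. Hence $N_m$ exists and $N_m\le C_Lm^22^{4m/L}$. As $L$ is arbitrary, $N_m=2^{o(m)}$. By \eqref{eq:gder}, $f=g$ lies in $\mathcal C_W$. If $u_f\in\E(L^1(Q))$, Prop.~\ref{prop:hard} would give $F_m$ the cost $\poly(N_m)=2^{o(m)}$, contrary to (X).

(iii) Use the same family with $N_m=(4k+16)m$, so that $g\in C^k$. Suppose that the error $M^{-\gamma}$ is attained for all large $M$. Take $M=\lceil2^{C_0N_m/\gamma}\rceil$ in Prop.~\ref{prop:hard}. Then $F_m$ has cost $2^{Cm/\gamma}\poly(m)$ for large $m$, with $C$ independent of $\gamma$. For large $\gamma$ this contradicts (X).
\end{proof}

\subsection{Robustness with Respect to the Contrast}

The lower bound in the next theorem uses the classical encoding of formulas by series--parallel graphs, cf.\ \cite{ABCDR}.

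\begin{theorem}\label{thm:contrast}
Consider all problems \eqref{eq:pde} with $D=Q$ and $A=aI$, where $a$ and $f$ are realized by $M$-moderate NNs and $1\le a\le\kappa$.
\begin{itemize}
\item[(i)] All their solutions are within $2^{-n}$ in $H^1(Q)$ of $\poly(M,n,\kappa)$-moderate NNs, for all $n$, if and only if $\#\mathrm P\subset\mathrm{FP/poly}$.
\item[(ii)] The same holds with $\poly(M,n)$ in place of $\poly(M,n,\kappa)$ if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: upper bounds.} We have $-\Delta u=(f+\nabla a\cdot\nabla u)/a$ and $a\le2^M$, and $Q$ is convex. Hence $\|u\|_{H^2}\le2^{\poly(M)}$. Let $Z$ contain all interior nodes, and sample $a$ and $f$ by Prop.~\ref{prop:tocirc}. For a suitable $\ell=\poly(M,n)$, the Galerkin error is at most $2^{-n-1}$. Under (C), Prop.~\ref{prop:galerkin} gives the bound in (i). Conversely, apply that bound with $a=1$ to NN approximations of $g$. This gives Thm.~\ref{thm:main}(c), and so proves (i).

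After scaling, the Galerkin system has dimension $2^{\poly(M,n)}$ and integer entries which are computable in polynomial time from the circuits for the data. Integer determinants and quotients can be computed in space polylogarithmic in the input length \cite{Cook}. By Cramer's rule, computing a given digit of a given nodal value from these circuits is a problem in PSPACE. If $\mathrm{PSPACE}\subset\mathrm{P/poly}$, the rounded nodal values thus have cost $\poly(M,n)$, and Prop.~\ref{prop:tonn} gives the bound in (ii). It remains to prove the converse in (ii).

\textbf{Step 2: graphs.} To a closed prenex Boolean formula $\vartheta$ with $k$ quantifiers we assign a subgraph $G(\vartheta)\subset[0,1]^2$ of the grid $4^{-k}\Z^2$, with terminals $(0,0)$ and $(1,0)$. For $k=0$ it is the segment between the terminals if $\vartheta$ is true, and the two terminals alone otherwise. For $k\ge1$, let $\vartheta_0,\vartheta_1$ arise by fixing the first variable. If its quantifier is $\forall$, put
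\[
G(\vartheta)=\tfrac14G(\vartheta_0)\ \cup\ \big([\tfrac14,\tfrac34]\times\{0\}\big)\ \cup\ \big(\tfrac14G(\vartheta_1)+(\tfrac34,0)\big).
\]
If it is $\exists$, put
\[
G(\vartheta)=\big(\{0,1\}\times[0,\tfrac12]\big)\cup\bigcup_{b=0,1}\Big[\big(\tfrac14G(\vartheta_b)+(\tfrac14,\tfrac b2)\big)\cup\big(([0,\tfrac14]\cup[\tfrac12,1])\times\{\tfrac b2\}\big)\Big].
\]
The two small copies lie in disjoint squares, which meet the added segments only at their terminals. By induction, the terminals of $G(\vartheta)$ are connected if and only if $\vartheta$ is true. Membership of a dyadic point in $G(\vartheta)$ is decided in polynomial time by following the recursion.

Let $\vartheta^i$ be the formula encoded by $i\in\{0,1\}^m$, padded to $m$ quantifiers, and false if $i$ is not a valid code. Put $s=2^{-m-2}$ and $y_i=\frac14+2si$. In the plane $x_3=\dots=x_d=\frac12$, let $G$ be the union over $i$ of the graphs $sG(\vartheta^i)+(s,y_i)$ and the segments $[0,s]\times\{y_i\}$. The right terminal $z_i$ of the $i$-th copy is connected to $\partial Q$ in $G$ exactly when $\vartheta^i$ is true. With $h=2^{-3m-5}$, distinct components of $G$ have distance at least $8h$. Here and below, distances are taken in the maximum norm.

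Let $n=C_1m$, $\kappa=4^n$ and $f=1$. Let $a$ be the piecewise linear function on the grid of width $h$ with value $\kappa$ at nodes within distance $h$ of $G$, and value $1$ at all others. By Prop.~\ref{prop:tonn}, it is realized by a $\poly(m)$-moderate NN. We have $a=\kappa$ within distance $h$ of $G$, and $a=1$ beyond distance $2h$.

\textbf{Step 3: separation.} Testing with $u$ gives $\int a|\nabla u|^2\le1$, so $\|\nabla u\|_{L^2(a=\kappa)}\le2^{-n}$. Let $\bar u_i$ be the mean of $u$ on $I_i=z_i+(-h,h)^d$.

If $\vartheta^i$ is true, join $\partial Q$ to $z_i$ by at most $Ch^{-2}$ cubes of side $2h$, centered at consecutive nodes on $G$. The function $u$ vanishes on half of the first cube, and consecutive cubes share half their volume. Poincar\'e's inequality gives $|\bar u_i|\le Ch^{-d}2^{-n}$.

If $\vartheta^i$ is false, let $G_i$ be the component of $z_i$, and put $\chi=\clip(3-\dist(\cdot,G_i)/h)\in H^1_0(Q)$. Then $a=1$ wherever $\nabla\chi\ne0$. Testing with $(t\chi-u)_+$ gives
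\[
|I_i|(t-\bar u_i)\le\int(t\chi-u)_+=\int_{\{t\chi>u\}}a\big(t\nabla u\cdot\nabla\chi-|\nabla u|^2\big)\le\frac{t^2}4\int a|\nabla\chi|^2\le\frac{t^2}{4h^2}.
\]
With $t=2|I_i|h^2$ we obtain $\bar u_i\ge h^{d+2}$.

\textbf{Step 4: decision.} Suppose that the bound in (ii) holds. Then some $\poly(m)$-moderate NN realizes a function $v$ with $\|u-v\|_{H^1}\le2^{-n}$. By Poincar\'e's inequality, $\sum_i\|v-\bar u_i\|_{L^1(I_i)}\le C2^{-n}$. Thus there is one $\tau\in(-h,h)^d$ with $|v(z_i+\tau)-\bar u_i|\le Ch^{-d}2^{-n}$ for all $i$. Choose $C_1$ such that $Ch^{-d}2^{-n}\le h^{d+2}/8$. Comparing $v(z_i+\tau)$ with $h^{d+2}/2$ then decides $\vartheta^i$, with margin $h^{d+2}/4$. By Prop.~\ref{prop:tocirc}, a circuit of size $\poly(m)$ does this. Deciding quantified Boolean formulas is PSPACE-complete, so $\mathrm{PSPACE}\subset\mathrm{P/poly}$.
\end{proof}

\subsection{Domains Without a Hardy Inequality}

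The last result uses that a planar disc of radius $e^{-1/\epsilon}$ has capacity of order $\epsilon$, as in the theory of perforated domains \cite{CM}.

\begin{theorem}\label{thm:holes}
Let $d=2$. There are a domain $D\subset Q$ with $\varrho\in\E(C(\overline Q))$ and constants $b,\gamma>0$ such that the solution $u\in H_0^1(D)$ of $-\Delta u=1$ satisfies $\|u-\real\Phi\|_{L^1(D)}\ge bM^{-\gamma}$ for all $M\in\N$ and all $M$-moderate NNs.
\end{theorem}

\begin{proof}
\textbf{Step 1.} By Shannon's counting argument, for large $m$ there are functions $\sigma_m:\{0,1\}^m\to\{0,1\}$ without circuits of size $2^{m/2}$. Let $c=(\frac12,\frac12)$ and $\epsilon_m=\exp(-8^m)$. Obtain $D$ from $Q$ by removing $c$, all points $c_{m,i}$ with $m\ge m_0$, and the closed discs $\overline B(c_{m,i},\epsilon_m)$ for which $\sigma_m(i)=1$.

We compute $\varrho$ up to $C2^{-n}$ as follows. Store the at most $2n$ discs with $8^m\le n$, replace all other discs by their centers, and replace all levels $m>n$ by the point $c$. On each remaining level, the nearest center is found by rounding. By Rem.~\ref{rem:lip}, $\varrho\in\E(C(\overline Q))$.

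\textbf{Step 2.} We have $0\le u\le u_0\le1$. The function
\[
p(x)=\sum_{m\ge m_0}\sum_i\sigma_m(i)\,8^{-m}\log\frac2{|x-c_{m,i}|}
\]
is nonnegative and harmonic in $D$, and $p\ge1$ on the boundaries of the discs. Countable sets are polar, so the maximum principle gives $u\ge u_0-p$. A point on $\partial B(c_{m,i},2R_m)$ has distance at least $R_{m'}$ from every center $c_{m',i'}$. At such a point, $p\le\sum_{m'\ge m_0}4^{-m'}\log(2/R_{m'})$. For $m_0$ large it follows that $u\ge c_1:=u_0(c)/2$ on all these circles.

\textbf{Step 3.} The function $w=u+\frac12(x_2-\frac12)^2$ is bounded and harmonic in $D$. Its means over circles of radius $r<4R_m$ around $c_{m,i}$, within $D$, have the form $a_0+a_1\log r$. With $\iota=1$ and $\Psi=\phi$ we get $T_m(i)=2\pi a_1$. If $\sigma_m(i)=0$, boundedness forces $a_1=0$. If $\sigma_m(i)=1$, comparison of the radii $\epsilon_m$ and $2R_m$ gives $a_1\ge c_18^{-m}$.

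Apply Prop.~\ref{prop:read} with $N=4m$. For large $m$, an $M$-moderate NN with $L^1$ error at most $2^{-60m}$ yields a circuit of size $\poly(M,m)$ for $\sigma_m$. This is impossible for $m=\lceil C\log(2M)\rceil$ with $C$ large. The error therefore exceeds $2^{-60m}\ge bM^{-\gamma}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For admissible Dirichlet problems and moderate NNs, a shift theorem for exponential expressivity is equivalent to $\#\mathrm P\subset\mathrm{FP/poly}$. Rough coefficients and rough boundaries add nothing to the difficulty of one Poisson problem with a $C^\infty$ source. Bounds that are robust in the contrast correspond to PSPACE, and without a Hardy inequality the shift theorem is false in the plane. Under (X), the Gevrey scale used in \cite{OS24} cannot be replaced by faster growing derivative bounds, even for sources that are themselves exponentially expressible.

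The results have the following limitations. Thms.~\ref{thm:main} and \ref{thm:contrast} are unconditional equivalences, but they do not decide the complexity statements. Parts (ii) and (iii) of Thm.~\ref{thm:gevrey} assume (X), and sequences $W$ which oscillate between its two regimes are not covered. For NNs that are not moderate we prove only the reduction in Rem.~\ref{rem:arch}. Neumann conditions and nonlinear equations are not treated.

\end{document}
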